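Claude

*Autonomous unpublished manuscript*

*Research Note*

# Potential-Based Shaping is All That an Efficient Learner Can Hide

## Abstract

The behavior of a trained agent does not determine its reward function. Russell (1998) asked whether the reward can be determined by watching the agent while it is still learning.

In this note, we answer the question for finite entropy-regularized tasks, without assuming any particular learning algorithm. An observer sees only the states and actions of one learner in one environment. We prove that if the learner's regret after $n$ steps is $O(\log^2 n)$, then in almost every environment the observer recovers the reward of every transition up to a shaping term $\gamma\Phi(s')-\Phi(s)$. For state-action rewards in sufficiently stochastic environments, this leaves only an additive constant unknown, whereas a trained agent leaves one free parameter per state. We also give an exact test for which regret bounds guarantee recovery, and we find the optimal rate of recovery. In particular, regret $O(\log^{2+\epsilon}n)$ is enough for a learner to prevent it.

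## 1. Learning from a Learner

Inverse reinforcement learning tries to recover an agent's rewards from its behavior. The usual subject is an expert whose policy is already optimal. Many rewards explain the same policy, and they can recommend different behavior once the dynamics change. When Russell (1998) posed the problem, he also asked whether the reward could be determined from observations made during learning.

We use the entropy-regularized model that is standard in this area (Ziebart, 2010). There are finitely many states and actions, at least two actions, and a discount rate $\gamma\in(0,1)$. A known set $E$ lists the possible transitions $(s,a,s')$. Every state-action pair has a successor, and every state can be reached from every other. A *task* consists of a transition kernel $P$ with support exactly $E$ and a reward $r:E\to\mathbb R$. Its optimal values and policy are the unique solution of

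$$
\begin{aligned}
Q_P(s,a)&=\sum_{s'}P(s'|s,a)\big(r(s,a,s')+\gamma V_P(s')\big),\\
V_P(s)&=\log\sum_a e^{Q_P(s,a)},\qquad \pi_P(a|s)=e^{Q_P(s,a)-V_P(s)} .
\end{aligned}\tag{1}
$$

Two kinds of term can be added to $r$ without changing $\pi_P$. The first is a *shaping term* $F(s,s')=\gamma\Phi(s')-\Phi(s)$ (Ng, Harada, & Russell, 1999). The second is a *redistribution*, a function $\zeta$ on $E$ with mean zero under every $P(\cdot|s,a)$. An expert determines its reward only up to both (Skalse et al., 2023). Even if the reward is known not to depend on $s'$, one can add the averaged term $\gamma\,\mathbb E[\Phi(s')|s,a]-\Phi(s)$ for any $\Phi$ (Cao, Cohen, & Szpruch, 2021). Unlike a shaping term, this depends on $P$ and can change the optimal policy in other environments. The known remedies restrict the reward further or use several environments or discount rates (Fu, Luo, & Levine, 2018; Cao et al., 2021; Rolland et al., 2022).

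Work on observing learners has mostly assumed a learning rule. Jacq et al. (2019) assume soft policy improvement steps and recover the reward up to the averaged term. Ramponi, Drappo, and Restelli (2020) and Krishnamurthy and Yin (2021) assume gradient-based learners. Guo et al. (2022) estimate bandit rewards from the exploration of specific families of algorithms, and relate the attainable accuracy to regret. Nekipelov, Syrgkanis, and Tardos (2015) assume only small regret, and infer a set of compatible values for bidders in auctions.

Our starting point is the argument of Wiewiora (2003), who runs two learners on the same experiences and shows that shaping is absorbed into their initial values. That cancellation takes place one experience at a time, however often each transition occurs. A redistribution is guaranteed to cancel only when transitions occur at their true frequencies, and a learner's sample keeps departing from those. We show that no efficient learner can conceal the difference.

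## 2. New Results

At step $t$, a *learner* in state $s_t$ draws its action $a_t$ from a distribution $\pi_t$. This distribution may depend in any way on the history, on $r$, and on a private random seed. The learner is not told $P$. Its *regret* is the total regularized value that its choices give up:

$$
R_n=\sum_{t\le n}\Big(V_P(s_t)-\sum_a\pi_t(a)\big(Q_P(s_t,a)-\log\pi_t(a)\big)\Big)=\sum_{t\le n}\mathrm{KL}\big(\pi_t\,\|\,\pi_P(\cdot|s_t)\big).
$$

An *allowance* is a nondecreasing sequence $\kappa(j)\ge1$ with $\kappa(2j)=O(\kappa(j))$. A learner is *$\kappa$-efficient* in a task if $R_{2^m}=O(m\,\kappa(m))$ almost surely. Thus $\kappa(j)=1$ means regret $O(\log n)$, and $\kappa(j)=j$ means regret $O(\log^2n)$. Our results are governed by

$$
I(n)=\sum_{1\le j\le\log_2n}\frac1{\kappa(j)} .
$$

An *observer* knows $E$, $\gamma$ and $\kappa$. It sees the first $n$ transitions, without their rewards, and outputs an estimate $\hat r_n$. Its *error* is the Euclidean distance from $\hat r_n-r$ to the linear space of shaping terms.

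We write $x=(s,a)$ for a pair and $b_x$ for its number of successors. Fix one reference successor $s_x$ for each pair, and call the other transitions *free*. We identify $P$ with the vector of its $d=\sum_x(b_x-1)$ free probabilities. "Almost every $P$" refers to Lebesgue measure on these vectors. Constants in almost sure bounds may depend on the task and the sample path. The symbols $O_p$ and $o_p$ denote bounds in probability.

The observer's target is the reward shaped by its own value function,

$$
\bar r(s,a,s')=r(s,a,s')+\gamma V_P(s')-V_P(s).
$$

The first lemma is the regularized form of the invariance of Ng et al.

**Lemma 1** *For every $P$, adding a shaping term to $r$ changes neither $\pi_P$ nor $\bar r$. Moreover, $\sum_{s'}P(s'|s,a)\,\bar r(s,a,s')=\log\pi_P(a|s)$.*

*Proof:* The functions $Q_P(s,a)-\Phi(s)$ and $V_P(s)-\Phi(s)$ solve (1) for the shaped reward. Substituting them gives the first claim. The sum in the second claim is $Q_P(s,a)-V_P(s)$. □

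The policy therefore supplies the mean of $\bar r$ at each pair. What remains are the differences

$$
\theta(x,s')=\bar r(x,s')-\bar r(x,s_x).
$$

These can be read from the way the policy responds to a change in $P$. Write $(\Pi q)(s)=\sum_a\pi_P(a|s)q(s,a)$ and $(Pv)(x)=\sum_{s'}P(s'|x)v(s')$. Define

$$
q_x=(\mathrm{Id}-\gamma P\Pi)^{-1}\mathbf 1_x,\qquad h_x(u,b)=\pi_P(b|u)\big(q_x(u,b)-(\Pi q_x)(u)\big).
$$

The vector $h_x$ can be computed from the policy and the kernel alone.

**Lemma 2** *The values and policy in (1) are smooth functions of the kernel and the reward. Let $J$ be the Jacobian of $P\mapsto\pi_P$. Its column for the free transition $(x,s')$ is $\theta(x,s')\,h_x$, and $h_x\ne0$.*

*Proof:* The matrix $\mathrm{Id}-\gamma P\Pi$ is invertible, so smoothness follows from the implicit function theorem. Move probability from $s_x$ to $s'$ at the pair $x$ and differentiate (1). This gives $\dot V=\Pi\dot Q$ and $\dot Q=\theta(x,s')\mathbf 1_x+\gamma P\Pi\dot Q$. Hence $\dot Q=\theta(x,s')q_x$ and $\dot\pi=\theta(x,s')h_x$.

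If $h_x=0$, then $q_x(u,b)=v(u)$ for some $v$, and

$$
v(u)-\gamma(Pv)(u,b)=\mathbf 1_x(u,b)\quad\text{for all }(u,b).
$$

At each state choose an action with $(u,b)\ne x$. Those equations give $\|v\|_\infty\le\gamma\|v\|_\infty$, so $v=0$. This contradicts the equation at $x$. □

It follows that $\bar r$ is a smooth function of $(\pi_P,P,J)$. With $\theta(x,s_x)=0$,

$$
\theta(x,s')=\frac{\langle h_x,J_{(x,s')}\rangle}{|h_x|^2},\qquad
\bar r(x,s')=\log\pi_P(a|s)+\theta(x,s')-\sum_{u}P(u|x)\theta(x,u).\tag{2}
$$

The observer cannot vary $P$ to measure $J$. However, the learner's sample varies on its own, and the observer can determine in hindsight how it varied.

Let *block* $j\ge1$ consist of the steps $2^{j-1}<t\le2^j$. Let $f_j(a|s)$ be the observed action frequencies in that block, taken to be uniform at unvisited states. Let $N_t(\cdot)$ count states, pairs or transitions in the first $t$ steps, and put

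$$
P_j(s'|x)=\frac{N_{2^j}(x,s')+1}{N_{2^j}(x)+b_x}.
$$

At time $n$, the observer sets $m=\lfloor\frac12\log_2n\rfloor$ and computes

$$
\hat J=\Big[\sum_{j=1}^m\frac{2^j}{\kappa(j)}(f_{2m}-f_j)(P_{j+1}-P_j)^\top\Big]
\Big[\sum_{j=1}^m\frac{2^j}{\kappa(j)}(P_{2m}-P_j)(P_{j+1}-P_j)^\top\Big]^{-1}.\tag{3}
$$

It obtains $\hat r_n$ by putting $(f_{2m},P_{2m},\hat J)$ into (2), and outputs zero if this is undefined. When $d=0$, no Jacobian is needed.

Equation (3) regresses the learner's past mistakes on the past errors of the empirical model, with the model's next revision as an instrument. It relies on the principle that an accurate estimate must be correlated with its data. The same principle underlies fingerprinting arguments in privacy (Bun, Ullman, & Vadhan, 2014; Dwork et al., 2015). There the quantity being estimated is known and the data are traced. Here the data are known and we seek the quantity being estimated.

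The analysis uses two standard tools.

**(M)** Let $T_m$ be a square-integrable martingale starting at zero, with predictable variation $\langle T\rangle_m$. It converges almost surely on the event $\langle T\rangle_\infty<\infty$. For deterministic $a_m\uparrow\infty$, it is $o(a_m)$ almost surely on the event $\langle T\rangle_m=O(a_m)$ (Williams, 1991, Chapter 12). Stopping and Chebyshev's inequality give $\Pr(|T_m|\ge\lambda,\ \langle T\rangle_m\le v)\le v/\lambda^2$.

**(S)** Let $w_j\ge0$ be nonincreasing. If $\sum_{j\le m}a_j\le C\sum_{j\le m}a'_j$ for all $m$, then $\sum_{j\le m}w_ja_j\le C\sum_{j\le m}w_ja'_j$. If the ordinary averages of a sequence converge and $\sum w_j=\infty$, then its $w$-weighted averages have the same limit. Both facts follow by summation by parts.

We also need four normalized quantities. The first is indexed by free transitions.

$$
\begin{aligned}
W_j(x,s')&=2^{-j/2}\big(N_{2^j}(x,s')-P(s'|x)N_{2^j}(x)\big), & X_j&=2^{j/2}(P-P_j),\\
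Y_j(s,a)&=2^{-j/2}\sum_{t\in\text{block }j,\ s_t=s}\big(\mathbf 1\{a_t=a\}-\pi_t(a)\big), & Z_j&=2^{j/2}(P_{j+1}-P_j).
\end{aligned}
$$

**Lemma 3** *For every task and learner, the following hold almost surely.*

*(i) $|W_j|=O(\sqrt{\log j})$ and $\sum_{j\le m}(|W_j|^2+|Y_j|^2)=O(m)$.*

*(ii) If $\inf_{t,a}\pi_t(a)>0$, then $\liminf N_t(x)/t>0$ for all $x$. If $R_t=o(t)$, then $N_t(x)/t\to\mu(x)>0$, where $\mu$ is the stationary distribution of pairs under $\pi_P$. In either case $|X_j|=O(1+|W_j|)$.*

*(iii) If $R_t=o(t)$, then $\frac1m\sum_{j\le m}X_jZ_j^\top$ converges to an invertible matrix $B$.*

*Proof:* (i) Write $W_j=W_{j-1}/\sqrt2+M_j$, so that $M_j$ is the contribution of block $j$. By Azuma's inequality, $W_j$ has sub-Gaussian tails uniformly in $j$. The same is true of $M_j$ and $Y_j$, conditionally on the past before block $j$. The Borel–Cantelli lemma gives the first bound. Applying (M) to the centered squares gives $\sum_{j\le m}(|M_j|^2+|Y_j|^2)=O(m)$. Since $W_j=2^{-j/2}W_0+\sum_{1\le i\le j}2^{-(j-i)/2}M_i$, Young's convolution inequality gives $\sum_{j\le m}|W_j|^2=O(m)$.

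(ii) By (M), and by counting arrivals at $s'$,

$$
\begin{aligned}
N_t(s,a)&=\sum_{u\le t,\ s_u=s}\pi_u(a)+o(t),\\
N_t(x,s')&=P(s'|x)N_t(x)+o(t),\qquad N_t(s')=\sum_xN_t(x,s')+O(1).
\end{aligned}
$$

At each time, some state has a constant fraction of the visits. If the action probabilities are bounded below, these relations carry a constant fraction along any path in $E$, and hence to every pair.

If instead $R_t=o(t)$, the Pinsker and Cauchy–Schwarz inequalities give $N_t(s,a)=\pi_P(a|s)N_t(s)+o(t)$. Every limit point of the frequencies is then stationary for the irreducible chain induced by $\pi_P$, so it equals $\mu$. The last claim follows from

$$
X_j(x,s')=-\frac{2^j}{N_{2^j}(x)+b_x}\big(W_j(x,s')+O(2^{-j/2})\big).\tag{4}
$$

(iii) Let $C_x$ be the covariance matrix of the indicators of the free successors of $x$. It is positive definite. Let $\Gamma$ be block diagonal with blocks $\mu(x)C_x$, and let $\Gamma_j$ have blocks $2^{-j}(N_{2^j}(x)-N_{2^{j-1}}(x))C_x$.

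The matrices $M_jM_j^\top-\Gamma_j$ are martingale differences with bounded variance, and $\Gamma_j\to\Gamma/2$. Hence $M_jM_j^\top$ averages to $\Gamma/2$. By (i) and (M), $W_{j-1}M_j^\top$ averages to zero. Averaging the identity

$$
W_jW_j^\top=\tfrac12W_{j-1}W_{j-1}^\top+\tfrac1{\sqrt2}\big(W_{j-1}M_j^\top+M_jW_{j-1}^\top\big)+M_jM_j^\top
$$

now shows that $W_jW_j^\top$ averages to $\Gamma$.

Let $D$ be diagonal with entry $\mu(x)$ at $(x,s')$. Use (4) and $Z_j=X_j-X_{j+1}/\sqrt2$. Up to errors $o(1+|W_j|+|W_{j+1}|)$,

$$
X_j=-D^{-1}W_j,\qquad Z_j=D^{-1}\big(-\tfrac12W_j+\tfrac1{\sqrt2}M_{j+1}\big).
$$

By (i), these errors do not affect the limit of the averages, which is $B=\frac12D^{-1}\Gamma D^{-1}$. □

**Theorem 1** *Suppose $\sum_j1/\kappa(j)=\infty$. Fix any learner and any reward $r$.*

*(a) For almost every $P$ at which the learner is $\kappa$-efficient, $\hat r_n\to\bar r$ almost surely.*

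*(b) If $P$ is drawn from a distribution with a density, and the learner is $\kappa$-efficient with probability one, then $|\hat r_n-\bar r|=O_p(I(n)^{-1/2})$.*

*Proof:* Put $w_j=1/\kappa(j)$ and $I_m=\sum_{j\le m}w_j$, so that $I_m\le I(n)\le3I_m$ for $m\ge1$. Let $\Omega$ be the event that $R_{2^m}=O(m\kappa(m))$. An allowance grows at most polynomially, so $R_t=o(t)$ on $\Omega$.

We first fix $P$ and work on $\Omega$. Define

$$
U_j=2^{j/2}(\pi_P-f_j),\qquad G_j=2^{j/2}(f_j-\pi_{P_j}).
$$

The vector $G_j$ measures how far the learner departs from the optimal policy of the empirical model. Taylor's theorem gives

$$
U_j=JX_j-G_j+O(2^{-j/2}|X_j|^2).\tag{5}
$$

Let $\ell_j$ be the regret incurred in block $j$. For large $j$, each state is visited on the order of $2^j$ times in that block. The number of those visits, multiplied by $f_j(a|s)-\pi_P(a|s)$, equals

$$
2^{j/2}Y_j(s,a)+\sum_{t\in\text{block }j,\ s_t=s}\big(\pi_t(a)-\pi_P(a|s)\big).
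$$

The last sum is $O(\sqrt{2^j\ell_j})$ by the Pinsker and Cauchy–Schwarz inequalities. Thus $|U_j|^2=O(|Y_j|^2+\ell_j)$. With (5) and Lemma 3, this yields

$$
\sum_{j\le m}\big(|U_j|^2+|G_j|^2\big)=O(m\kappa(m))=O\Big(\sum_{j\le m}\kappa(j)\Big),\tag{6}
$$

where the last step uses $\kappa(2j)=O(\kappa(j))$.

In particular, $|f_{2m}-\pi_P|$ and $|P_{2m}-P|$ are at most $2^{-m}$ times a polynomial in $m$. Replacing $f_{2m}$ and $P_{2m}$ by $\pi_P$ and $P$ therefore changes each bracket in (3) by $o(1)$. The brackets become $\sum w_jU_jZ_j^\top$ and $\sum w_jX_jZ_j^\top$. The second is $I_m(B+o(1))$ by Lemma 3 and (S). The remainders in (5), multiplied by $|Z_j|$, are summable. We conclude that

$$
|\hat J-J|=O\Big(\frac{1+|T_m|}{I_m}\Big),\qquad\text{where }T_m=\sum_{j\le m}w_jG_jZ_j^\top.\tag{7}
$$

It remains to bound $T_m$, although the learner controls $G_j$. For this, draw $P$ uniformly from its domain. By Fubini's theorem, the preceding bounds hold almost surely on $\Omega$ under the resulting joint law.

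Let $\mathcal H_j$ be the observed history through step $2^j$. Its likelihood is $\prod P(s'|x)^{N_{2^j}(x,s')}$ times a factor that does not depend on $P$. The posterior is thus a product of Dirichlet distributions, with mean $P_j$. It follows that

$$
\mathbb E[Z_j\mid\mathcal H_j]=0,\qquad
\mathbb E\big[|Z_j|^2\mid\mathcal H_j\big]\le2^j\,\mathbb E\big[|P-P_j|^2\mid\mathcal H_j\big]\le\sum_x\frac{2^j}{N_{2^j}(x)+1}.
$$

The last expression is $O(1)$ on $\Omega$. Because $r$ is fixed, $G_j$ is determined by $\mathcal H_j$. Hence $T_m$ is a martingale under the joint law, whatever the learner does. By (6) and (S), on $\Omega$ we have

$$
\langle T\rangle_m=O\Big(\sum_{j\le m}w_j^2|G_j|^2\Big)=O\Big(\sum_{j\le m}w_j^2\kappa(j)\Big)=O(I_m).
$$

By (M), on $\Omega$ we have $T_m=o(I_m)$ almost surely and $T_m=O_p(\sqrt{I_m})$. Equation (7) and the smoothness of (2) give both conclusions on $\Omega$ under the joint law. Fubini's theorem gives (a). Any other density for $P$ yields an absolutely continuous joint law. This preserves bounds in probability and gives (b). □

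An exceptional set of kernels is unavoidable. A learner that guesses a kernel $P_0$ and always plays $\pi_{P_0}$ has no regret at $P_0$, and reveals only that policy. The theorem does cover noisy rewards with mean $r$, provided the noise law depends only on the transition. Such noise can be counted as part of the private seed.

By Lemma 1, the recovered reward gives the correct policy under every kernel on $E$. More can be said when rewards do not depend on the next state. Call two states *siblings* if they are successors of a common pair.

**Corollary 1** *Suppose the reward is known to have the form $r(s,a)$, and the sibling relation connects all states. Under the conditions of Theorem 1, $r$ can be recovered up to an additive constant, with the same guarantees.*

*Proof:* Here $\theta(x,s')=\gamma(V_P(s')-V_P(s_x))$. Summing differences along a spanning tree of siblings gives $V_P$ up to a constant. Then $r(s,a)=\log\pi_P(a|s)+V_P(s)-\gamma(PV_P)(s,a)$ gives $r$ up to a constant. Each step is smooth in the estimated quantities. □

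We now show that the remaining ambiguity, the condition on $\kappa$, and the rate in Theorem 1 are all sharp. Define the *masking learner* as follows. It acts uniformly at random until the end of the first block by which it has seen every transition, and hence every reward. From then on, at each time $2^j$ it forms

$$
\rho_j(x)=\sum_{s'}P_j(s'|x)\,r(x,s')+\sigma_jg_j(x),\qquad\sigma_j^2=\kappa(j)\,2^{-j},
$$

where the $g_j(x)$ are independent standard normal variables. Throughout block $j+1$, it plays the optimal policy for the kernel $P_j$ and the reward $\rho_j$. The noise plays the role of the Gaussian mechanism in differential privacy (Dwork & Roth, 2014).

**Theorem 2** *For every allowance $\kappa$, the masking learner is $\kappa$-efficient in every task. If $d\ge1$, the following hold for every $P$ and every observer, even one that knows $P$ and the learning rule.*

*(a) Rewards that differ by a shaping term give the same law of trajectories.*

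*(b) If $\sum_j1/\kappa(j)<\infty$, rewards with the same optimal policy give mutually absolutely continuous laws of infinite trajectories. The rewards for which the observer's error tends to zero in probability form a Lebesgue null set.*

*(c) If $\sum_j1/\kappa(j)=\infty$, the rewards for which the error is $o_p(I(n)^{-1/2})$ form a Lebesgue null set.*

*Proof:* Almost surely $\sigma_jg_j\to0$. The vectors $\rho_j$ are therefore bounded, and the action probabilities are bounded below. By Lemma 3, every pair is tried infinitely often, so every transition is eventually seen. Also $P_j\to P$ and $\sum_{j\le m}|X_j|^2=O(m)$. By smoothness, the regret in block $j+1$ is

$$
2^j\,O\big(|P_j-P|^2+\sigma_j^2|g_j|^2\big)=O\big(|X_j|^2+\kappa(j)|g_j|^2\big).
$$

The sum over $j\le m$ is $O(m\kappa(m))$ by the strong law of large numbers.

For (a), we use Wiewiora's comparison. Give two learners the same experiences and the same noise. A shaping term adds its $P_j$-average to $\rho_j$. By Lemma 1 applied to $P_j$, this leaves the next policy unchanged. By induction, the two learners can be coupled to follow the same trajectory.

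For the other claims, we compare $r$ with $r+\delta\zeta$, where $\zeta$ is a redistribution. Let the observer also see the vectors $\rho_j$, which can only help it. Given the past, the two processes differ only in the mean of the next $\rho_j$. The difference is $\delta\sigma_jv_j$, where

$$
v_j(x)=\sigma_j^{-1}\sum_{s'}\big(P_j(s'|x)-P(s'|x)\big)\zeta(x,s').
$$

Set $v_j=0$ during the initial uniform play. Under the reward $r$, the likelihood ratio through index $m$ is

$$
\exp\big(\delta A_m-\tfrac12\delta^2\langle A\rangle_m\big),\qquad A_m=\sum_{j\le m}\langle v_j,g_j\rangle,\quad\langle A\rangle_m=\sum_{j\le m}|v_j|^2.\tag{8}
$$

Since $|v_j|^2=O(|X_j|^2/\kappa(j))$, fact (S) gives $\langle A\rangle_m=O(\sum_{j\le m}1/\kappa(j))$ almost surely.

In case (b), $\langle A\rangle_\infty$ is finite. By (M), the ratio (8) has a positive limit almost surely. The law under $r$ is therefore absolutely continuous with respect to the law under $r+\delta\zeta$. Exchanging the two rewards gives the converse. If $r'$ has the same optimal policy as $r$, then $\zeta=\bar r'-\bar r$ is a redistribution by Lemma 1, and $r'$ differs from $r+\zeta$ by a shaping term. Together with (a), this proves the first claim of (b).

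Since $d\ge1$, there is a nonzero redistribution $\zeta$. It is not a shaping term, because $\gamma(P\Phi)(s,a)=\Phi(s)$ for all pairs forces $\Phi=0$. Scale it to have distance one from the shaping terms. Absolute continuity preserves convergence in probability, so the error can tend to zero at no more than one point of each line $\{r+u\zeta:u\in\mathbb R\}$. Fubini's theorem completes (b).

Suppose (c) fails. Then on some such line, the error is $o_p(I(n)^{-1/2})$ for all $u$ in a bounded set $K$ of positive measure. By dominated convergence, this also holds when $u$ is uniform on $K$. We can therefore choose $\delta_n>0$ such that

$$
\delta_n^2I(n)\to0\qquad\text{and}\qquad\int_Kp_n(u)\,du\to0,
$$

where $p_n(u)$ is the probability of an error of at least $\delta_n/2$ under $r+u\zeta$.

For each $u$, fact (M) shows that the ratio (8), with $\delta=\delta_n$ and $m=\lfloor\log_2n\rfloor$, tends to one in probability. The total variation distance $\eta_n(u)$ between the observations at $u$ and at $u+\delta_n$ thus tends to zero. No estimate has error below $\delta_n/2$ for both rewards, so

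$$
p_n(u)+p_n(u+\delta_n)\ge1-\eta_n(u).
$$

Integrate over $K\cap(K-\delta_n)$, whose measure tends to that of $K$. The left side tends to zero and the right side tends to the measure of $K$. This is a contradiction. □

The proof of (c) also works along any fixed subsequence of times. This rules out replacing $O_p$ by $o_p$ in Theorem 1(b). Such a bound, integrated over a cube of rewards, would give a subsequence along which it held for a set of tasks of positive measure.

## 3. Watching a Q-Learner

Theorem 1 applies to learners that never build a model. Consider soft Q-learning with an arbitrary initial table. It chooses actions with probability proportional to $e^{Q(s,a)}$. At the $i$-th visit to $(s,a)$, it makes the update

$$
Q(s,a)\leftarrow Q(s,a)+\alpha_i\Big(r(s,a,s')+\gamma\log\sum_{a'}e^{Q(s',a')}-Q(s,a)\Big),\qquad\alpha_i=\frac c{i+c}.
$$

The condition on $c$ below is familiar from the convergence rate of ordinary Q-learning (Szepesvári, 1997; Devraj & Meyn, 2017). We include a proof because we need an almost sure bound under the learner's own policy.

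**Theorem 3** *If $c(1-\gamma)>1/2$, soft Q-learning has $R_n=O(\log^2n)$ almost surely in every task. Hence, for each reward and almost every $P$, the observer with $\kappa(j)=j$ recovers $\bar r$ without knowing $c$ or the initial table.*

*Proof:* Let $\varepsilon_t=\|Q_t-Q_P\|_\infty$ after $t$ steps. The update target at step $t$, minus $Q_P(s,a)$, is within $\gamma\varepsilon_{t-1}$ of

$$
\xi=\bar r(s,a,s')-\log\pi_P(a|s).
$$

By induction, $\varepsilon_t\le\max\{\varepsilon_0,\max|\xi|/(1-\gamma)\}$. The action probabilities are thus bounded below, and Lemma 3 gives every pair a positive lower frequency.

Fix a pair $x$, let $\tau_i$ be the time of its $i$-th visit, and put $k=N_t(x)$. Define $\beta_k=\prod_{i\le k}(1-\alpha_i)$ and $\omega_{i,k}=\alpha_i\beta_k/\beta_i$. Then $\beta_k$ is asymptotic to a positive multiple of $k^{-c}$, and $\sum_{i\le k}\omega_{i,k}=1-\beta_k$. Unrolling the updates gives

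$$
|Q_t(x)-Q_P(x)|\le\beta_k\varepsilon_0+\Big|\sum_{i\le k}\omega_{i,k}\xi_i\Big|+\gamma\sum_{i\le k}\omega_{i,k}\,\varepsilon_{\tau_i-1}.\tag{9}
$$

The $\xi_i$ are independent and bounded, and have mean zero by Lemma 1. Since $c>1/2$, we have $\sum_i\omega_{i,k}^2=O(1/k)$. By Hoeffding's inequality and the Borel–Cantelli lemma, the first two terms are $O(\sqrt{\log t/t})$ almost surely.

Taking upper limits in (9) gives $\limsup\varepsilon_t\le\gamma\limsup\varepsilon_t$, so $\varepsilon_t\to0$. The regret at step $t$ is $O(\varepsilon_{t-1}^2)$. Hence $R_t=o(t)$, and Lemma 3 gives $k\sim\mu(x)t$ and $\tau_i\sim i/\mu(x)$. It follows that

$$
\gamma\sqrt{t+1}\sum_{i\le k}\frac{\omega_{i,k}}{\sqrt{\tau_i}}\ \longrightarrow\ \gamma\int_0^1c\,u^{c-3/2}\,du=\frac{\gamma c}{c-1/2}<1.
$$

Put $K_t=\max_{u\le t}\sqrt{u+1}\,\varepsilon_u$. For some $\lambda<1$ and all large $t$, inequality (9) gives $\sqrt{t+1}\,\varepsilon_t\le O(\sqrt{\log t})+\lambda K_t$. Taking maxima yields $K_t=O(\sqrt{\log t})$. Therefore $R_n=O(\sum_{t\le n}\log t/t)=O(\log^2n)$. □

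Wiewiora's equivalence applies unchanged to this learner, since the soft maximum commutes with adding a constant. Adding a shaping term to the reward has the same effect on behavior as adding its potential to the initial table. An observer who does not know that table can therefore never resolve the shaping term. Theorem 3 supplies the converse: in almost every environment, the observer can resolve everything else.

## 4. Conclusion

We have determined when a regret bound alone allows an agent's reward to be recovered from its learning. In a stochastic environment, regret $O(\kappa(\log n)\log n)$ guarantees recovery up to potential-based shaping, for almost every kernel, exactly when $\sum_j1/\kappa(j)$ diverges. Thus regret $O(\log^2n\,\log\log n)$ exposes the reward, while regret $O(\log^2n\,(\log\log n)^{1+\epsilon})$ need not.

These results are asymptotic. They concern the entropy-regularized objective with a known discount rate and temperature. The optimal rate is also slow, of order $1/\sqrt{\log n}$ for logarithmic regret, because it must hold against every efficient learner. A known learner with large step sizes reacts more strongly to each experience and may reveal its reward much sooner. Finding the rates for such learners is a natural next problem.
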